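\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dW}{d_W}
\newcommand{\HH}{\mathfrak H}
\newcommand{\PP}{\mathcal P}
\newcommand{\EH}{\mathcal E_H}
\newcommand{\FF}{\mathcal F}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Time Averages of Nonlinear Fractional Diffusions:\\
Limit Laws, Anomalous Rates and Berry--Ess\'een Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the fluctuations of the averages $\frac1T\int_0^Tf(X_t)\,dt$ along the stationary solution of $dX_t=V(X_t)\,dt+dB^H_t$ in $\R^d$. The drift $V$ is smooth and contracting but need not be linear, the Hurst index $H\in(0,1)$ is arbitrary, and $f$ is any Borel function of polynomial growth. For $H<\frac12$ we prove a rigidity theorem: the average satisfies a non-degenerate central limit theorem at rate $\sqrt T$ unless $f$ is an affine function of the drift, in which case the rate is $T^{1-H}$. In particular, the fast convergence of the empirical mean characterizes the fractional Vasicek model. For $H>\frac12$ the rate and the type of the limit, Gaussian or Hermite, are decided by the order to which the stationary mean of $f$ responds to a constant force, and the limit is degenerate only for constant $f$. For smooth $f$ we prove Wasserstein bounds in all Gaussian regimes, of optimal order in the main ones. Apart from the affine functions of the drift when $H<\frac12$, the results also hold for high-frequency data, with no relation between step and horizon. They give Berry--Ess\'een bounds for moment estimators in nonlinear models.

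\medskip
\noindent\textbf{Keywords:} Fractional diffusion; ergodic averages; asymptotic variance; Hermite distributions; Malliavin--Stein method; moment estimators.

\noindent\textbf{MSC 2020:} 60F05; 60G22; 60H07; 60H10; 62F12.
\end{abstract}

\section{Introduction}\label{sec:intro}

The simplest way to fit a mean-reverting model is to match time averages of the path with their stationary values. For the fractional Vasicek process $dX_t=a(b-X_t)\,dt+dB^H_t$, driven by a fractional Brownian motion (fBm), this produces two different rates. The empirical mean estimates $b$ at rate $T^{1-H}$, which is faster than $\sqrt T$ when $H<\frac12$. The empirical variance estimates $a$ at rate $\sqrt T$, but only when $H<\frac34$. See Hu and Nualart~\cite{HN}, Hu et al.~\cite{HNZ} and Nourdin and Tran~\cite{NT} for limit theorems of this kind, and Douissi~\cite{Douissi} for Wasserstein bounds on both estimators, with continuous and with high-frequency data. These proofs use the linearity of the equation. In this paper we consider
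\begin{equation}\label{eq:model}
dX_t=V(X_t)\,dt+dB^H_t,\qquad X_t\in\R^d,
\end{equation}
with a nonlinear contracting drift $V$, and we ask at which rate, and to which law, the time average of a given observable $f$ converges.

The ergodicity of \eqref{eq:model} was established by Hairer~\cite{Hairer}; for contracting drifts see also Garrido-Atienza et al.~\cite{GKN}. Varvenne~\cite{Varvenne} proved concentration inequalities for averages of Lipschitz observables, and Panloup et al.~\cite{PTV} obtained consistency and error bounds for drift estimators built on the empirical measure. Amorino et al.~\cite{ANPS} bounded the variance of time averages by a martingale decomposition, in order to estimate the stationary density. On the likelihood side, local asymptotic normality was proved by Liu et al.~\cite{LNT} for $H>\frac12$ and by Chiba~\cite{Chiba} for $\frac14<H<\frac12$, where the two rates $\sqrt T$ and $T^{1-H}$ appear again. The results on time averages just quoted are upper bounds. For $H<\frac12$ and Lipschitz $f$, a central limit theorem is within reach of projective criteria such as that of Wu~\cite{Wu}, but these do not say whether the limiting variance is positive, and the Vasicek model shows that it can vanish. To our knowledge, the exact rates and the limit laws have not been identified for nonlinear $V$ and $H\neq\frac12$.

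When $V$ is affine, $X$ is Gaussian, and the answer is given in terms of the Hermite rank of $f$ by Breuer and Major~\cite{BM}, Dobrushin and Major~\cite{DM}, Taqqu~\cite{Taqqu} and Arcones~\cite{Arcones}. Rates of convergence in this setting come from the Malliavin--Stein method \cite{NP,BBNP,NP15,NZ}. We borrow from these works the iteration of Gaussian integration by parts, and from \cite{Chatterjee,NPR} its combination with the Poincar\'e inequality. For moving averages, Ho and Hsing~\cite{HH} replaced the Hermite rank by the order of vanishing of $z\mapsto\E f(X_0+z)-\E f(X_0)$. The following notion is a dynamical version of theirs.

Let $\pi_z$ be the stationary law of \eqref{eq:model} when $V$ is replaced by $V+z$, $z\in\R^d$, and let $\pi=\pi_0$. The \emph{response function} and the \emph{response rank} of $f$ are
\begin{equation}\label{eq:rank}
m_f(z)=\int f\,d\pi_z,\qquad \rk f=\inf\{j\ge1:\nabla^jm_f(0)\ne0\}\in\{1,2,\dots,\infty\}.
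\end{equation}
Our results are as follows.
\begin{itemize}
\item \emph{Rigidity of the fast rate.} For $H<\frac12$, the time average of a Borel function $f$ of polynomial growth is asymptotically normal at rate $\sqrt T$, and the limiting variance vanishes if and only if $f=c+\ell\cdot V$ a.e.\ for some $c\in\R$, $\ell\in\R^d$ (Theorems~\ref{thm:rigid} and~\ref{thm:limit}). If $\ell\neq0$ the rate is then $T^{1-H}$, and no other rate occurs. The empirical mean beats $\sqrt T$ only when $V$ is affine (Corollary~\ref{cor:vasicek}).
\item \emph{Limit laws under long memory.} Let $H>\frac12$ and $q=\rk f$. If $q(2-2H)<1$, the rate is $T^{q(1-H)}$ and the limit is a Hermite variable of order $q$. Otherwise the limit is Gaussian, at rate $\sqrt{T/\log T}$ in the case of equality and at rate $\sqrt T$ beyond it. The limit is non-degenerate for every non-constant $f$ (Theorem~\ref{thm:limit}).
\item \emph{Berry--Ess\'een bounds.} For smooth $f$ we bound the Wasserstein distance to the normal law in every Gaussian regime (Theorem~\ref{thm:BE}). The generic bounds are $T^{-1/2}$ for $H\le\frac12$ and $T^{H-1}$ for $H>\frac12$, and they are optimal. They hold for high-frequency data however slowly the step tends to zero (Theorem~\ref{thm:discrete}), and they carry over to moment estimators (Theorem~\ref{thm:estim}).
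\end{itemize}
The main new ingredient is a lower bound on the asymptotic variance (Lemma~\ref{lem:key}). It is obtained by correlating the time average with the It\^o integral of its own predicted sensitivity. The contraction of the drift is used throughout; drifts with several wells are not covered.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:cont} contains the results for a continuous record, Section~\ref{sec:disc} those for discrete data, and Section~\ref{sec:estim} the application to estimation. The estimates on the stationary solution and on graph integrals are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We use the Malliavin calculus as presented in \cite{NP,Nualart}. We write $\jb t=1+|t|$ and $N\sim\mathcal N(0,1)$. Constants $C$ may change from line to line and never depend on the horizon or on the sampling step.

\subsection{The noise and its covariance}

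Let $W$ be a two-sided Brownian motion in $\R^d$, let $\FF_t$ be generated by its increments before time $t$, and let $\theta_t$ be the time shift of the increments, which is ergodic. We take
\[
B^H_t=c_H\int_\R\bigl[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\bigr]dW_s,
\]
normalized so that $B_1^H$ is standard normal (and $B^{1/2}=W$). The auxiliary Ornstein--Uhlenbeck process
\[
Z_t=\int_{-\infty}^te^{-(t-s)}dB^H_s=\int_\R\chi(t-s)\,dW_s,\qquad
\chi(u)=c_H\Bigl[u^{H-\frac12}-\int_0^ue^{-(u-r)}r^{H-\frac12}dr\Bigr]\mathbf 1_{u>0},
\]
has continuous paths of polynomial growth, and independent coordinates with covariance function $\rho$. For $H\ne\frac12$, by \cite[Theorem~2.3]{CKM},
\begin{equation}\label{eq:CKM}
\rho(t)=H(2H-1)|t|^{2H-2}+O(|t|^{2H-4}),\qquad |t|\to\infty,
\end{equation}
while $\rho(t)=\frac12e^{-|t|}$ for $H=\frac12$. Put
\[
\alpha=2-2H\quad(\alpha=2\text{ if }H=\tfrac12),\qquad w(t)=\jb t^{-\alpha},\qquad k_H=\lfloor1/\alpha\rfloor+1 .
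\]
Thus $1<k_H\alpha\le1+\alpha$, and $k_H=1$ for $H\le\frac12$. Distinguishing whether or not $|r-r'|\le|t|/2$, we obtain
\begin{equation}\label{eq:rho}
|\rho(t)|\le Cw(t),\qquad|\rho(t+r-r')-\rho(t)|\le C\jb r^3\jb{r'}^3\jb t^{-\alpha-1}.
\end{equation}

Let $\HH=L^2(\R;\R^d)$. Let $\mathcal M_j$ be the Banach space of $(\R^d)^{\otimes j}$-valued measures on $\R^j$ with finite norm $|\mu|_*=\int\prod_l\jb{r_l}^3\,|\mu|(dr)$, and define $\iota\mu\in\HH^{\otimes j}$ by
\[
\iota\mu(s_1,\dots,s_j)=\int\prod_{l=1}^j\chi(r_l-s_l)\,\mu(dr).
\]
We call $\mu(\R^j)$ the \emph{mass} of $\mu$. For an $\HH^{\otimes j}$-valued random variable $G$, we denote by $G_t$ the variable $G\circ\theta_t$ with its $j$ arguments translated by $t$. Since $\int\chi(r-s)\chi(r'-s)\,ds=\rho(r-r')$, \eqref{eq:rho} gives
\begin{equation}\label{eq:mass}
\langle\iota\mu,(\iota\mu)_t\rangle=|\mu(\R^j)|^2\rho(t)^j+O\bigl(|\mu|_*^2\jb t^{-\alpha-1}\bigr).
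\end{equation}

\subsection{Malliavin calculus and normal approximation}

We denote by $D$ the derivative with respect to $W$, by $\|\cdot\|_{l,p}$ the Sobolev norms, and by $I_j$ the multiple integrals. The projection of $F$ on the $j$-th chaos is $F^{(j)}$; for $F\in\mathbb D^\infty$ it equals $I_j(\E D^jF)/j!$. Let $W'$ be an independent copy of $W$ and set, for $u\in[0,1]$,
\[
W^u=uW+\sqrt{1-u^2}\,W',\qquad P_uG=\E[G(W^u)\mid W],\qquad RG=\int_0^1P_uDG\,du .
\]
Then $P_uF=\sum_ju^jF^{(j)}$ and $DP_u=uP_uD$. For Hilbert-valued $G,G'\in\mathbb D^{1,2}$ and real $F\in\mathbb D^{1,2}$,
\begin{equation}\label{eq:cov}
\E\langle G-\E G,G'\rangle=\E\langle RG,DG'\rangle,\qquad\Var F\le\E\|DF\|^2 .
\end{equation}
The Wasserstein distance $\dW$ is defined by $1$-Lipschitz test functions. By Stein's method \cite[Lemma~2.4]{CGS},
\begin{equation}\label{eq:stein}
\dW(F,N)\le\sup\bigl\{|\E[\phi'(F)-F\phi(F)]|:\ \phi\in C^2,\ |\phi'|\le1,\ |\phi''|\le2\bigr\}.
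\end{equation}

\subsection{The stationary solution}

The following assumption is in force throughout.

\medskip
\noindent\textbf{(A)} \emph{$V:\R^d\to\R^d$ is smooth and each of its derivatives of order at least one is bounded. There are $\kappa>0$ and a symmetric positive definite matrix $\mathsf A$ such that $\langle\mathsf Ay,\nabla V(x)y\rangle\le-\kappa\langle\mathsf Ay,y\rangle$ for all $x,y$.}
\medskip

This condition is invariant under linear changes of coordinates, so a constant invertible matrix in front of $dB^H$ is covered. From now on $X$ is the stationary solution of \eqref{eq:model}. Its Jacobian, defined by $\partial_tJ_{s,t}=\nabla V(X_t)J_{s,t}$ and $J_{s,s}=I$, satisfies $|J_{s,t}|\le Ce^{-\kappa(t-s)}$ for $s\le t$.

Let $\PP$ be the space of Borel functions of polynomial growth, identified when equal a.e., and let $\PP^\infty$ be the subspace of smooth functions all of whose derivatives have polynomial growth. We write $\|f\|=\|f\|_{L^4(\pi)}$. Gradients of functions are row vectors. The next two lemmas are proved in Appendices~\ref{app:sol} and~\ref{app:ibp}.

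\begin{lemma}\label{lem:sol}
There is an $\R^d$-valued map $\Phi$ on the continuous paths of polynomial growth such that:
\begin{enumerate}
\item[(a)] $t\mapsto\Phi(Z_{t+\cdot}+z)$ is the stationary solution with drift $V+z$, and its moments are locally bounded in $z$.
\item[(b)] $\Phi$ has directional derivatives of all orders. Each coordinate of the $j$-th derivative $\partial^j\Phi(\zeta)$ is a measure in $\mathcal M_j$, with $|\partial^j\Phi(\zeta)|_*\le C_j$ for every path $\zeta$. Moreover $X_0\in\mathbb D^\infty$ and $D^jX_0=\iota\,\partial^j\Phi(Z)$.
\item[(c)] Let $\psi$ be deterministic, with $|\psi(r)|\le K\prod_l\jb{r_l}^3$. Let $\Xi$ be the integral of $\psi$ against a tensor product of measures $\partial^j\Phi(\zeta)$, each $\zeta$ being a time translate of $Z+z$ or of $Z(W^u)$. Then $\|\Xi\|_{l,p}\le C_lK$ for all $l,p$.
\item[(d)] $D_sX_t=0$ for $s>t$, and for $s<t$,
\begin{equation}\label{eq:DX}
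D_sX_t=c_H\Bigl[(t-s)^{H-\frac12}I+\int_s^tJ_{r,t}\nabla V(X_r)(r-s)^{H-\frac12}dr\Bigr].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ibp}
\begin{enumerate}
\item[(a)] Let $\mathbf X$ be either $\Phi(Z+z)$ or the pair $(X_0,X_t(W^u))$ with $t\ge1$. For $\varphi\in\PP^\infty$, $\Xi\in\mathbb D^\infty$ and a multi-index $\gamma$,
\[
|\E[\partial^\gamma\varphi(\mathbf X)\,\Xi]|\le C_\gamma\|\varphi(\mathbf X)\|_{L^2}\|\Xi\|_{|\gamma|,4},
\]
where $C_\gamma$ does not depend on $z,t,u$.
\item[(b)] Each $\pi_z$ has a smooth and strictly positive density.
\item[(c)] For $f\in\PP^\infty$ and $t>0$, $\ \|\E[\nabla f(X_t)J_{0,t}\mid\FF_0]\|_{L^2}\le C(t\wedge1)^{-H}e^{-\kappa t/2}\|f\|$.
\end{enumerate}
\end{lemma}

\section{Continuous time observations}\label{sec:cont}

For $f\in\PP$ we set
\[
F=f(X_0)-\int f\,d\pi,\qquad c_f(t)=\E[FF_t],\qquad S_T(f)=\int_0^TF_t\,dt,\qquad v_T(f)=\Var S_T(f).
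\]

\subsection{The response rank and the variance}

The link between \eqref{eq:rank} and the fluctuations of $S_T(f)$ is that the Taylor coefficients of $m_f$ are the masses of the chaos kernels of $F$.

\begin{proposition}\label{prop:chaos}
Let $f\in\PP$. Then $m_f$ is smooth. For each $j\ge1$ there is $\mu_j^f\in\mathcal M_j$, linear in $f$, such that
\begin{equation}\label{eq:kernels}
F^{(j)}=\frac1{j!}I_j(\iota\mu^f_j),\qquad|\mu_j^f|_*\le C_j\|f\|,\qquad\mu_j^f(\R^j)=\nabla^jm_f(0).
\end{equation}
Moreover, for each $k\ge1$,
\begin{equation}\label{eq:tail}
\Bigl|\sum_{j\ge k}\E\bigl[F^{(j)}F^{(j)}_t\bigr]\Bigr|\le C_k\|f\|^2w(t)^k .
\end{equation}
\end{proposition}

\begin{proof}
First let $f\in\PP^\infty$, and put $\mu_j^{f,z}=\E[\partial^j(f\circ\Phi)(Z+z)]$. Since $m_f(z)=\E f(\Phi(Z+z))$, differentiation along constant paths shows that this measure has mass $\nabla^jm_f(z)$. Let $|\psi|\le\prod_l\jb{r_l}^3$. By the chain rule, $\int\psi\,d\mu_j^{f,z}$ is a finite sum of terms $\E[\partial^\gamma f(\Phi(Z+z))\Xi]$, with $\Xi$ as in Lemma~\ref{lem:sol}(c) and $K=1$. Lemma~\ref{lem:ibp}(a) gives
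\begin{equation}\label{eq:muz}
|\nabla^jm_f(z)|\le|\mu_j^{f,z}|_*\le C_j\|f\|_{L^2(\pi_z)}.
\end{equation}
As $\E D^jF=\iota\mu_j^{f,0}$, this proves \eqref{eq:kernels} with $\mu_j^f=\mu_j^{f,0}$.

For \eqref{eq:tail} we may assume $t\ge1$. Let $g(u)=\E[F\,P_uF_t]=\sum_ju^j\E[F^{(j)}F_t^{(j)}]$. By Taylor's formula, the sum in \eqref{eq:tail} equals
\[
\int_0^1\frac{(1-u)^{k-1}}{(k-1)!}\,g^{(k)}(u)\,du,\qquad g^{(k)}(u)=\E\bigl\langle D^kF,(D^kF_t)(W^u)\bigr\rangle .
\]
Now $g^{(k)}(u)$ is a finite sum of terms $\E[\partial^\gamma f(X_0)\,\partial^{\gamma'}f(X_t(W^u))\,\Xi]$. Here $\Xi$ is as in Lemma~\ref{lem:sol}(c), with $\psi=\prod_{l\le k}\rho(t+r'_l-r_l)$, so that $K=Cw(t)^k$ by \eqref{eq:rho}. Lemma~\ref{lem:ibp}(a) with $\varphi=f\otimes f$ yields \eqref{eq:tail}.

For $f\in\PP$, the mollifications $f_n\in\PP^\infty$ converge to $f$ a.e.\ under a common polynomial bound, hence in each $L^4(\pi_z)$. Thus $m_{f_n}\to m_f$ pointwise. By \eqref{eq:muz} all derivatives of $m_{f_n}$ are locally bounded uniformly in $n$, so $m_f$ is smooth and the derivatives converge. The sequence $\mu_j^{f_n}$ is Cauchy in $\mathcal M_j$, and both claims pass to the limit.
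\end{proof}

In particular, the condition $\rk f\ge k$ consists of finitely many linear constraints which are continuous for $\|\cdot\|$. Since $\PP^\infty$ is dense in $\PP$,
\begin{equation}\label{eq:dense}
\{f\in\PP^\infty:\rk f\ge k\}\ \text{ is dense in }\ \{f\in\PP:\rk f\ge k\}.
\end{equation}
Unlike in the Gaussian case, the chaoses of order below $\rk f$ need not vanish. Only their masses do, and by \eqref{eq:mass} this makes their covariances integrable.

\begin{corollary}\label{cor:var}
Let $f\in\PP$ and $q=\rk f$. For $1\le k\le\min\{q,k_H\}$,
\begin{equation}\label{eq:cf}
|c_f(t)|\le C\|f\|^2w(t)^k .
\end{equation}
If $q\alpha>1$, then $v_T(f)/T\to\sigma^2(f):=\int_\R c_f(t)\,dt$. If $q\alpha\le1$, put $a_f=(H(2H-1))^q|\nabla^qm_f(0)|^2/q!>0$. Then $c_f(t)\sim a_f|t|^{-q\alpha}$ and
\[
v_T(f)\sim\begin{cases}2a_f\,T\log T&\text{if }q\alpha=1,\\[4pt]
\dfrac{2a_f}{(1-q\alpha)(2-q\alpha)}\,T^{2-q\alpha}&\text{if }q\alpha<1.\end{cases}
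\]
\end{corollary}

\begin{proof}
By \eqref{eq:mass} and \eqref{eq:kernels}, each chaos of order $j<q$ contributes $O(\|f\|^2\jb t^{-\alpha-1})$ to $c_f(t)$. As $k\alpha\le\alpha+1$, \eqref{eq:cf} follows from \eqref{eq:tail}. If $q\alpha>1$ we take $k=k_H$, and $c_f$ is integrable. If $q\alpha\le1$, we use \eqref{eq:CKM} and \eqref{eq:mass} for the $q$-th chaos and \eqref{eq:tail} with $k=q+1$ for the higher ones. Finally, $v_T(f)=2\int_0^T(T-t)c_f(t)\,dt$.
\end{proof}

On the space $\{f:\rk f\ge k_H\}$, where $q\alpha>1$, the function $\sigma$ is therefore a seminorm with $\sigma(f)\le C\|f\|$. For $H\le\frac12$ this space is all of $\PP$.

\subsection{Observables with vanishing asymptotic variance}

We now find the kernel of $\sigma$. For $f\in\PP^\infty$ consider
\[
Y^f=\E\Bigl[\int_0^\infty\nabla f(X_t)J_{0,t}\,dt\Bigm|\FF_0\Bigr],
\]
the predicted effect on $\int f(X_t)\,dt$ of a small displacement at time $0$. By Lemma~\ref{lem:ibp}(c), $\|Y^f\|_{L^2}\le C\|f\|$, so $f\mapsto Y^f$ extends by continuity to $\PP$. The process $Y^f_t=Y^f\circ\theta_t$ is adapted, stationary and continuous in $L^2$. Let $\nu_f$ be its uncentered spectral measure, that is, the finite symmetric measure such that
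\[
\E[Y^f_r\cdot Y^f]=\int_\R\cos(\omega r)\,\nu_f(d\omega).
\]

\begin{lemma}[Lower bound on the variance]\label{lem:key}
If $f\in\PP$ and $\rk f\ge k_H$, then
\begin{equation}\label{eq:key}
\int_\R|\omega|^{\frac12-H}\nu_f(d\omega)\le C_H\,\sigma(f)\,\|Y^f\|_{L^2}.
\end{equation}
At $\omega=0$ the integrand is $0$, $1$ or $+\infty$ according as $H<\frac12$, $H=\frac12$ or $H>\frac12$.
\end{lemma}

\begin{proof}
Assume first that $f\in\PP^\infty$. Write $Y=Y^f$, $\nu=\nu_f$ and $y(r)=\E[Y_r\cdot Y]$. By the duality between $D$ and the It\^o integral, and by stationarity,
\[
\E\Bigl[S_T(f)\int_0^TY_s\cdot dW_s\Bigr]=\int_0^T\eta(L)\,dL,\qquad
\eta(L):=\int_0^L\E\bigl[(\nabla f(X_t)D_0X_t)\cdot Y\bigr]dt,
\]
where $D_0X_t$ is given by \eqref{eq:DX}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\limsup_{T\to\infty}\frac1T\int_0^T\eta(L)\,dL\le\sigma(f)\|Y\|_{L^2}.
\end{equation}
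For $r\geq0$ and $L\le\infty$ let $A^L_r=\int_{r\wedge L}^L\nabla f(X_t)J_{r,t}\,dt$. Since $\E[A_r^\infty\mid\FF_r]=Y_r$, we have $\E[A^\infty_r\cdot Y]=y(r)$. With constants depending on $f$,
\begin{equation}\label{eq:A}
\|A_r^\infty-A^L_r\|_{L^2}\le Ce^{-\kappa(L-r)_+},\qquad\|A^L_0-A_r^L\|_{L^2}\le C(r\wedge1).
\end{equation}
We integrate by parts in \eqref{eq:DX}, using $\partial_rJ_{r,t}=-J_{r,t}\nabla V(X_r)$. Put $c=c_H|H-\frac12|$.

\emph{Case $H<\frac12$.} Here $D_0X_t=c\int_0^\infty(J_{0,t}-J_{r,t}\mathbf 1_{r\le t})\,r^{H-3/2}dr$. By Fubini's theorem, \eqref{eq:A} and dominated convergence,
\[
\eta(L)=c\int_0^\infty\E[(A_0^L-A_r^L)\cdot Y]\,r^{H-\frac32}dr\ \longrightarrow\ c\int_\R\int_0^\infty(1-\cos\omega r)\,r^{H-\frac32}dr\,\nu(d\omega).
\]
The inner integral is a positive multiple of $|\omega|^{1/2-H}$, so \eqref{eq:CS} gives \eqref{eq:key}.

\emph{Case $H=\frac12$.} Here $D_0X_t=J_{0,t}$, so $\eta(L)\to y(0)=\nu(\R)$.

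\emph{Case $H>\frac12$.} Here $D_0X_t=c\int_0^tJ_{r,t}\,r^{H-3/2}dr$. By \eqref{eq:A},
\[
\eta(L)=c\int_0^L\E[A_r^L\cdot Y]\,r^{H-\frac32}dr=c\int_0^Ly(r)\,r^{H-\frac32}dr+o(1),
\]
and hence
\[
\frac1T\int_0^T\eta(L)\,dL=c\int_\R\int_0^\infty\Bigl(1-\frac rT\Bigr)_+r^{H-\frac32}\cos(\omega r)\,dr\,\nu(d\omega)+o(1).
\]
The inner integral is the cosine transform of a convex, non-increasing, integrable function, so it is non-negative. It converges to a positive multiple of $|\omega|^{1/2-H}$. Fatou's lemma and \eqref{eq:CS} give \eqref{eq:key}.

For general $f$, take smooth $f_n\to f$ of rank at least $k_H$, as in \eqref{eq:dense}. Then $\sigma(f_n)\to\sigma(f)$ and $Y^{f_n}\to Y^f$ in $L^2$, so $\nu_{f_n}\to\nu_f$ weakly. The integrand in \eqref{eq:key} is non-negative and lower semicontinuous, and the inequality passes to the limit.
\end{proof}

\begin{lemma}\label{lem:inj}
If $g\in\PP$ and $Y^g=0$, then $g$ is constant.
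\end{lemma}

\begin{proof}
Take $g_n\in\PP^\infty$ with $\|g_n-g\|\to0$. For $r\ge t>0$ we have $J_{0,r}=J_{t,r}J_{0,t}$, whence
\[
Y^{g_n}=\E\Bigl[\int_0^t\nabla g_n(X_r)J_{0,r}\,dr+Y^{g_n}_tJ_{0,t}\Bigm|\FF_0\Bigr].
\]
Let $\psi\in C_c^\infty(\R^d)$ and $\Xi_r=\psi(X_{-r})J_{-r,0}$. Multiply by $\psi(X_0)$ and take expectations. By stationarity and since $Y^{g_n}\to0$ in $L^2$, we get $\int_0^t\E[\nabla g_n(X_0)\Xi_r]\,dr\to0$. Lemma~\ref{lem:ibp}(a) then gives
\[
\limsup_n\bigl|\E[\nabla g_n(X_0)\psi(X_0)]\bigr|\le C\|g\|\sup_{0\le r\le t}\|\Xi_r-\Xi_0\|_{1,4}.
\]
The right side tends to $0$ with $t$, because the shift is strongly continuous on $\mathbb D^{1,4}$ and $J_{-r,0}\to I$ in this space. Thus $\int\nabla g_n\,\psi\,p\,dx\to0$, where $p$ is the density of $\pi$. By Lemma~\ref{lem:ibp}(b), $\psi p$ ranges over all of $C_c^\infty$, and $g_n\to g$ in $L^1_{\rm loc}$. So $\nabla g=0$ in the sense of distributions.
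\end{proof}

Define the space of exceptional observables
\[
\EH=\begin{cases}\{c+\ell\cdot V:\ c\in\R,\ \ell\in\R^d\}&\text{if }H<\frac12,\\ \{\text{constants}\}&\text{if }H\ge\frac12.\end{cases}
\]

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $f\in\PP$ with $\rk f\ge k_H$, which is no restriction when $H\le\frac12$. Then $\sigma(f)=0$ if and only if $f\in\EH$.
\end{theorem}

\begin{proof}
Taking expectations in \eqref{eq:model} gives $\int V\,d\pi=0$, and therefore
\begin{equation}\label{eq:drift}
S_T(c+\ell\cdot V)=\ell\cdot(X_T-X_0-B^H_T).
\end{equation}
Its variance is $O(T^{2H})$, so $\sigma$ vanishes on $\EH$.

Conversely, let $\sigma(f)=0$. If $H\ge\frac12$, Lemma~\ref{lem:key} gives $\nu_f=0$. Then $Y^f=0$, and $f$ is constant by Lemma~\ref{lem:inj}. If $H<\frac12$, Lemma~\ref{lem:key} shows that $\nu_f$ is carried by $\{0\}$. Then $Y^f_r=Y^f$ a.s.\ for each $r$, and by ergodicity $Y^f$ is a deterministic vector $\ell$. Since $\int_0^\infty\nabla V(X_t)J_{0,t}\,dt=-I$, we have $Y^{\ell\cdot V}=-\ell$. By Lemma~\ref{lem:inj}, $f+\ell\cdot V$ is constant.
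\end{proof}

\subsection{Berry--Ess\'een bounds}

Fix an integer $k$ with $1\le k\le k_H$. We call $G\in\mathbb D^\infty(\HH^{\otimes j})$ \emph{admissible} if, for all $l\ge0$ with $j+l\ge1$, we can write $D^lG=\iota\mu_l$ for a random measure $\mu_l\in\mathcal M_{j+l}$ such that
\[
\E|\mu_l|_*^p<\infty\ \text{ for all }p,\qquad \E\mu_l(\R^{j+l})=0\ \text{ if }j+l<k.
\]
If $f\in\PP^\infty$ and $\rk f\ge k$, then $F$ is admissible, by Lemma~\ref{lem:sol}(b) and the proof of Proposition~\ref{prop:chaos}. If $G$ is admissible, so are $DG$ and $RG$, because $D^lRG=\int_0^1u^lP_uD^{l+1}G\,du$. The same holds for $G(W^u)$, uniformly in $u$, on the Wiener space of the $2d$-dimensional Brownian motion $(W,W')$.

A \emph{diagram} is a connected multigraph without loops on $m\ge2$ vertices, together with an admissible $\HH^{\otimes\deg i}$-valued variable $G^i$ at each vertex $i$, whose arguments are matched with the edges at $i$. Its value $\mathcal G(t_1,\dots,t_m)$ is the real random variable obtained by contracting $G^1_{t_1},\dots,G^m_{t_m}$ along the edges. Let $\mathbb G_{m,k}$ be the set of connected multigraphs without loops on $m$ vertices with all degrees at least $k$. For a multigraph $\mathsf g$ put
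\[
w_{\mathsf g}(t)=\prod_{\{i,i'\}\text{ edge of }\mathsf g}w(t_i-t_{i'}),\qquad\text{and let}\qquad
\mathcal I_m=\sup_{\mathsf g\in\mathbb G_{m,k}}\int_{[0,T]^m}w_{\mathsf g}(t)\,dt .
\]

\begin{lemma}\label{lem:diagram}
For every diagram, $|\E\mathcal G(t)|\le C\sum_{\mathsf g}w_{\mathsf g}(t)$, where the sum runs over a finite subset of $\mathbb G_{m,k}$. The constant is controlled by finitely many of the moments $\E|\mu_l|_*^p$ at the vertices.
\end{lemma}

\begin{proof}
Suppose a vertex $i$ has degree less than $k$, and write $G^i=\E G^i+(G^i-\E G^i)$. In the first term the vertex carries $\iota\mu$ for a deterministic $\mu$ of zero mass; we call it \emph{frozen}. To the second term we apply \eqref{eq:cov} and the Leibniz rule. This gives a sum of expected diagrams with one new edge, from $i$ to another vertex $i'$, in which $G^i,G^{i'}$ are replaced by $RG^i,DG^{i'}$. Frozen vertices receive no new edge, as their derivative vanishes. After finitely many such steps, every vertex is frozen or has degree at least $k$.

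The value of each resulting diagram is an integral against the measures at its vertices, with one factor $\rho(t_i-t_{i'}+r-r')$ for each edge. Split each factor into $\rho(t_i-t_{i'})$ and a remainder, and expand the product. If no edge at some frozen vertex carries a remainder, the integrand does not depend on the variables of that vertex, and the term vanishes because the mass is zero. In all other terms, \eqref{eq:rho} and $k\alpha\le\alpha+1$ bound each remainder by $C\jb r^3\jb{r'}^3w(t_i-t_{i'})^k$. Counting such an edge $k$ times produces a graph in $\mathbb G_{m,k}$. We conclude by H\"older's inequality.
\end{proof}

The following bounds are proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
Let $T\ge2$, $Q_j=\int_0^Tw(t)^j\,dt$ and $\Lambda_T=\int_0^T\jb t^{1-3\alpha}dt$.
\begin{enumerate}
\item[(a)] $\mathcal I_m\le CTQ_1^{m-1}$.
\item[(b)] If $k=2$ and $\frac12\le\alpha<1$, then $\mathcal I_3+\mathcal I_6^{1/2}\le CT\Lambda_T$.
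\item[(c)] If $\alpha<1$ and $1\le k\alpha\le1+\alpha$, then $\mathcal I_4\le CT^{3-k\alpha}Q_k$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Berry--Ess\'een bounds]\label{thm:BE}
Let $f\in\PP^\infty\setminus\EH$ and $q=\rk f$. For all large $T$,
\[
\dW\Bigl(\frac{S_T(f)}{\sqrt{v_T(f)}},N\Bigr)\le C\times
\begin{cases}
T^{-1/2}&\text{if }H\le\frac12,\text{ or if }\frac12<H<\frac23\text{ and }q\ge2,\\
T^{H-1}&\text{if }H>\frac12\text{ and }q=1,\\
T^{-1/2}\log T&\text{if }H=\frac23\text{ and }q\ge2,\\
T^{6H-9/2}&\text{if }\frac23<H<\frac34\text{ and }q\ge2,\\
(\log T)^{-3/2}&\text{if }H=\frac34\text{ and }q=2,\\
T^{(1-k_H\alpha)/2}&\text{if }H\ge\frac34\text{ and }q\alpha>1,\\
(\log T)^{-1/2}&\text{if }H>\frac34\text{ and }q\alpha=1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $k\le\min\{q,k_H\}$, $v=v_T(f)$, $G=S_T(f)/\sqrt v$ and
\[
\Gamma=\langle DG,RG\rangle=\frac1v\int_{[0,T]^2}\langle(DF)_s,(RF)_t\rangle\,ds\,dt .
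\]
By \eqref{eq:cov}, $\E\Gamma=1$ and $\E[G\phi(G)-\phi'(G)]=\E[\phi'(G)(\Gamma-1)]$. The variable $v^2\|D\Gamma\|^2$ is the integral of a finite sum of diagrams on four vertices. So \eqref{eq:stein}, the Poincar\'e inequality and Lemma~\ref{lem:diagram} give
\begin{equation}\label{eq:first}
\dW(G,N)\le C\,\mathcal I_4^{1/2}/v .
\end{equation}
A second use of \eqref{eq:cov} gives
\[
\E[\phi'(G)(\Gamma-1)]=\int_0^1\E[\phi''(G)\Gamma^u]\,du,\qquad\Gamma^u=\langle DG,(D\Gamma)(W^u)\rangle .
\]
On the Wiener space of $(W,W')$, the variable $v^{3/2}\Gamma^u$ is the integral of a sum of diagrams on three vertices, and $v^3\|D\Gamma^u\|^2$ is the integral of a sum of diagrams on six vertices. Since $\E|\Gamma^u|\le|\E\Gamma^u|+(\E\|D\Gamma^u\|^2)^{1/2}$, we obtain
\begin{equation}\label{eq:second}
\dW(G,N)\le C\,(\mathcal I_3+\mathcal I_6^{1/2})/v^{3/2}.
\end{equation}
In each case below, Corollary~\ref{cor:var} and Theorem~\ref{thm:rigid} show that $v\asymp TQ_k$.

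If $H\le\frac12$ or $q=1$, take $k=1$. By Lemma~\ref{lem:graph}(a), \eqref{eq:second} is at most $C(Q_1/T)^{1/2}$. This is of order $T^{-1/2}$ for $H\le\frac12$ and $T^{H-1}$ for $H>\frac12$.

If $\frac12<H<\frac34$ and $q\ge2$, or if $H=\frac34$ and $q=2$, take $k=2$. By Lemma~\ref{lem:graph}(b), \eqref{eq:second} is at most $CT^{-1/2}\Lambda_TQ_2^{-3/2}$. Here $\Lambda_T$ is of order $1$, $\log T$ or $T^{6H-4}$ according as $H<\frac23$, $H=\frac23$ or $H>\frac23$.

In the last two cases take $k=\min\{q,k_H\}$. By Lemma~\ref{lem:graph}(c), \eqref{eq:first} is at most $CT^{(1-k\alpha)/2}Q_k^{-1/2}$.
\end{proof}

\begin{remark}[Optimality]\label{rem:sharp}
The first five bounds cannot be improved in general. Take $d=1$, $V(x)=-x$ and $f(x)=x^2+\epsilon x$ with $\epsilon\in\{0,1\}$. Then $G=\sum_j[\lambda_j(\xi_j^2-1)+\gamma_j\xi_j]$ with independent standard normal $\xi_j$, $\lambda_j\ge0$ and $\sum_j(2\lambda_j^2+\gamma_j^2)=1$. The number $\E e^{iG}$ has modulus at least $e^{-1/2}$ and argument
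\[
-\sum_j\Bigl[\lambda_j-\tfrac12\arctan2\lambda_j+\frac{\gamma_j^2\lambda_j}{1+4\lambda_j^2}\Bigr]\in[-1,0],
\]
which is comparable to $-\E G^3$. Hence $\dW(G,N)\ge|\E\sin G|\ge c\,\E G^3$, and
\[
\E S_T(f)^3=\int_{[0,T]^3}\rho(t-s)\rho(t-r)\bigl[8\rho(s-r)+6\epsilon^2\bigr]\,dr\,ds\,dt .
\]
For $H\le\frac12$ and $\epsilon=0$, this is asymptotic to $T$ times a positive multiple of the integral of the cubed spectral density of $Z$. For $H>\frac12$ we have $\rho\asymp w$, so it is of order $T\Lambda_T$ if $\epsilon=0$ and $TQ_1^2$ if $\epsilon=1$. These orders match the upper bounds. We do not claim that the last two bounds are optimal.
\end{remark}

\subsection{Limit laws}

For $q\alpha<1$ let
\[
g_q(s_1,\dots,s_q)=\int_0^1\prod_{l=1}^qc_H(H-\tfrac12)(t-s_l)_+^{H-3/2}\,dt .
\]
Its squared norm in $L^2(\R^q)$ is $(H(2H-1))^q\int_0^1\int_0^1|t-s|^{-q\alpha}ds\,dt<\infty$. For a symmetric tensor $\mathbf a\ne0$, we call $I_q(\mathbf a\,g_q)$ a Hermite variable of order $q$. It equals $\mathbf a\cdot B^H_1$ for $q=1$, and has a Rosenblatt law for $q=2$, $d=1$.

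\begin{theorem}[Classification]\label{thm:limit}
Let $H\in(0,1)$, $f\in\PP$ and $q=\rk f$. As $T\to\infty$:
\begin{enumerate}
\item[(i)] If $q\alpha>1$, in particular if $H\le\frac12$, then $T^{-1/2}S_T(f)\Rightarrow\mathcal N(0,\sigma^2(f))$, and $\sigma(f)>0$ if and only if $f\notin\EH$.
\item[(ii)] If $q\alpha=1$, then $(T\log T)^{-1/2}S_T(f)\Rightarrow\mathcal N(0,2a_f)$.
\item[(iii)] If $q\alpha<1$, then $T^{q(1-H)-1}S_T(f)\Rightarrow\frac1{q!}I_q(\nabla^qm_f(0)\,g_q)$.
\item[(iv)] If $f=c+\ell\cdot V$, then $\dW\bigl(T^{-H}S_T(f),\mathcal N(0,|\ell|^2)\bigr)\le CT^{-H}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i), (ii). The statement on $\sigma(f)$ is Theorem~\ref{thm:rigid}. For smooth $f$, the convergence follows from Corollary~\ref{cor:var} and Theorem~\ref{thm:BE}; it is trivial if $f\in\EH$. For general $f$, put $k=\min\{q,k_H\}$ and take smooth $f_n\to f$ of rank at least $k$, by \eqref{eq:dense}. By \eqref{eq:cf}, $v_T(f-f_n)\le CTQ_k\|f-f_n\|^2$ uniformly in $T$. The limiting variances of $f_n$ converge to that of $f$, and the claim follows.

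(iii) By \eqref{eq:mass}, the chaoses of order below $q$ contribute $O(T)$ to the variance. By \eqref{eq:tail}, those above $q$ contribute $O(TQ_{q+1})$. Put $\mathbf a=\nabla^qm_f(0)$. The measure $\mu_q^f-\mathbf a\delta_0$ has zero mass, so replacing $\mu_q^f$ by $\mathbf a\delta_0$ causes an error of variance $O(T)$. All these terms are $o(T^{2-q\alpha})$. It remains to consider
\begin{equation}\label{eq:reduced}
\frac{T^{q(1-H)-1}}{q!}\,I_q\Bigl(\mathbf a\int_0^T\prod_l\chi(t-s_l)\,dt\Bigr)
\overset{\rm law}=\frac1{q!}\,I_q\Bigl(\mathbf a\int_0^1\prod_lT^{\frac32-H}\chi(T(t-s_l))\,dt\Bigr),
\end{equation}
where we used Brownian scaling. As $H>\frac12$, we have $\chi(u)=c_H(H-\frac12)\int_0^ue^{-(u-r)}r^{H-3/2}dr$ for $u>0$. So $0\le\chi(u)\le Cu^{H-3/2}$, and $\chi(u)\sim c_H(H-\frac12)u^{H-3/2}$ at infinity. By dominated convergence, the last kernel tends to $\mathbf a\,g_q$ in $L^2$.

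(iv) This follows from \eqref{eq:drift} and the self-similarity of $B^H$.
\end{proof}

\begin{corollary}\label{cor:vasicek}
Let $H<\frac12$. The empirical mean satisfies $\frac1T\int_0^TX_t\,dt-\E X_0=o_{\mathbb P}(T^{-1/2})$ if and only if $V$ is affine. The fraction of time spent in a Borel set $B$ with $0<\pi(B)<1$ always has non-degenerate Gaussian fluctuations of order $T^{-1/2}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:limit}(i), the first property holds if and only if $x=c+LV(x)$ for a vector $c$ and a matrix $L$. Such an $L$ is surjective, so $V$ is affine. Conversely, the linear part of an affine $V$ is invertible by (A). Finally $\mathbf 1_B\notin\EH$, since the elements of $\EH$ are continuous.
\end{proof}

\section{Discrete-time observations}\label{sec:disc}

Suppose that only the values $X_{t_i}$, $t_i=i\Delta_n$, are available, where $\Delta_n\le1$, $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$. Put
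\[
\widetilde S_n(f)=\Delta_n\sum_{i=0}^{n-1}F_{t_i},\qquad\widetilde v_n(f)=\Var\widetilde S_n(f).
\]

\begin{theorem}\label{thm:discrete}
Let $f\in\PP\setminus\EH$. With no further condition on $\Delta_n$, we have $\widetilde v_n(f)\sim v_{T_n}(f)$, and Theorem~\ref{thm:limit}(i)--(iii) holds with $\widetilde S_n,T_n$ in place of $S_T,T$. If $f\in\PP^\infty$, the bounds of Theorem~\ref{thm:BE} hold for $\widetilde S_n(f)/\sqrt{\widetilde v_n(f)}$ with $T=T_n$, for all large $n$.
\end{theorem}

\begin{proof}
We have $\widetilde v_n(f)=T_n\Delta_n\sum_{|i|<n}(1-|i|/n)\,c_f(i\Delta_n)$, and $c_f$ is continuous. If $q\alpha>1$, then \eqref{eq:cf} and dominated convergence give $\widetilde v_n(f)/T_n\to\sigma^2(f)>0$. If $q\alpha\le1$, the equivalence follows from $c_f(t)\sim a_f|t|^{-q\alpha}$.

Since $w(t+s)\le Cw(t)$ for $|s|\le1$, the Riemann sum of $w_{\mathsf g}$ over the grid is at most a constant times its integral. Lemma~\ref{lem:diagram}, \eqref{eq:mass}, \eqref{eq:tail} and \eqref{eq:cf} are pointwise in the time variables. Hence the proofs of Theorem~\ref{thm:BE} and Theorem~\ref{thm:limit}(i),(ii) apply with sums in place of integrals. In the proof of (iii), replace $\mu_q^f$ by $\mathbf a\,\Delta_n^{-1}\int_0^{\Delta_n}\delta_{(s,\dots,s)}\,ds$, which has the same mass and bounded norm. The resulting normalized sum is exactly the left side of \eqref{eq:reduced}.
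\end{proof}

These bounds use the exact variance. Normalizing by its asymptotic equivalent adds the relative error of the standard deviation, and this is the only way in which $\Delta_n$ enters.

\section{Berry--Ess\'een bounds for moment estimators}\label{sec:estim}

Let $\mathbf f=(f_1,\dots,f_p)$ have coordinates in $\PP^\infty$, and let $\Psi\in C^2(\R^p)$ have bounded second derivatives. The quantity $\vartheta=\Psi(\int\mathbf f\,d\pi)$ is estimated by
\[
\hat\vartheta_T=\Psi\Bigl(\frac1T\int_0^T\mathbf f(X_t)\,dt\Bigr),\qquad\text{with influence function}\quad\varphi=\nabla\Psi\Bigl(\int\mathbf f\,d\pi\Bigr)\cdot\mathbf f .
\]

\begin{theorem}\label{thm:estim}
\begin{enumerate}
\item[(i)] If $\varphi\notin\EH$, then for all large $T$,
\[
\dW\Bigl(\frac{T(\hat\vartheta_T-\vartheta)}{\sqrt{v_T(\varphi)}},N\Bigr)\le C\times
\begin{cases}
T^{-1/2}&\text{if }H\le\frac12,\\
T^{H-1}&\text{if }H>\frac12\text{ and }\rk\varphi=1,\\
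T^{2H-3/2}&\text{if }\frac12<H<\frac34\text{ and }\rk\varphi\ge2.
\end{cases}
\]
The rate of the estimator is $T^{1-H}$ in the second case and $\sqrt T$ in the other two. The same holds for the discrete averages of Section~\ref{sec:disc}.
\item[(ii)] If $H<\frac12$ and $\varphi=c+\ell\cdot V$, then $\dW\bigl(T^{1-H}(\hat\vartheta_T-\vartheta),\mathcal N(0,|\ell|^2)\bigr)\le CT^{-H}$.
\end{enumerate}
Both statements remain true, with the same normalizations, for the solution started at a fixed point.
\end{theorem}

\begin{proof}
By Taylor's formula and \eqref{eq:cf} with $k=1$,
\[
\E\bigl|T(\hat\vartheta_T-\vartheta)-S_T(\varphi)\bigr|\le\frac CT\sum_iv_T(f_i)\le CT^{(2H-1)_+},
\]
and likewise for discrete averages. Divide by the normalization and apply Theorem~\ref{thm:BE}, Theorem~\ref{thm:discrete} or Theorem~\ref{thm:limit}(iv). The solution started at $x$ is within $Ce^{-\kappa t}|x-X_0|$ of $X_t$. This changes each $S_T(f_i)$ by $O(1)$ in $L^2$, which does not affect the bounds.
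\end{proof}

If $\Psi$ is $C^2$ only near $\int\mathbf f\,d\pi$, the convergence in law still holds by localization. This explains the two Vasicek rates. For $V(x)=a(b-x)$, the influence function of the empirical mean is $x=b-V(x)/a$, which is exceptional for $H<\frac12$ and has rank one for $H>\frac12$. That of the empirical variance is $(x-b)^2$ up to a constant. It is not exceptional, and it has rank two because a constant force only translates the stationary law. The orders $T^{-1/2}$ and $T^{2H-3/2}$ in (i) are those found in \cite{Douissi} for the estimator of $a$.

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Derivatives of the stationary solution (proof of Lemma~\ref{lem:sol})}\label{app:sol}

(a) For a continuous path $\zeta$ of polynomial growth, consider $\dot y=V(\zeta+y)+\zeta$. By (A), any two solutions approach each other at rate $e^{-\kappa t}$, and the solution started from $0$ at time $-n$ is bounded by $C\int_{-\infty}^te^{-\kappa(t-s)}(1+|\zeta_s|)\,ds$. As $n\to\infty$ it converges to the unique solution of polynomial growth on $\R$. Put $x_t=\zeta_t+y_t$ and $\Phi(\zeta)=x_0$; by uniqueness, $x_t=\Phi(\zeta_{t+\cdot})$. For $\zeta=Z+z$, the relation $dZ=-Z\,dt+dB^H$ gives $dx=(V(x)+z)\,dt+dB^H$. The moment bound follows from the bound on $y$.

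(b) Let $J$ be the Jacobian along $x$. The difference quotients of $y$ in a direction $h$ of polynomial growth solve a linear equation whose matrix is an average of values of $\nabla V$, and hence satisfies (A). Variation of constants and dominated convergence give
\[
\partial x_t[h]=h_t+\int_{-\infty}^tJ_{s,t}(\nabla V(x_s)+I)h_s\,ds .
\]
In the same way, for $j\ge2$,
\[
\partial^jx_t=\sum_{\mathfrak p}\int_{-\infty}^tJ_{s,t}\,\nabla^{|\mathfrak p|}V(x_s)\Bigl[\bigotimes_{B\in\mathfrak p}\partial^{|B|}x_s\Bigr]ds,
\]
where $\mathfrak p$ runs over the partitions of the $j$ directions into at least two blocks. By induction $\partial^jx_t$ is a measure, and $\int\prod_l\jb{r_l-t}^3\,|\partial^jx_t|(dr)\le C_j$. Indeed, moving the center of the weight from $s$ to $t$ costs a factor $\jb{t-s}^{3j}$, which is integrable against $e^{-\kappa(t-s)}$. A Cameron--Martin shift of $W$ by $h\in\HH$ adds to $Z$ the path $r\mapsto\int\chi(r-s)h_s\,ds$, which is continuous and bounded by $C\|h\|$. So $X_0$ has bounded derivatives of all orders along $\HH$, and $D^jX_0=\iota\,\partial^j\Phi(Z)$.

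(c) The identity $\partial^j\Phi(\zeta+h)-\partial^j\Phi(\zeta)=\int_0^1\partial^{j+1}\Phi(\zeta+\lambda h)[\,\cdot\,,h]\,d\lambda$ holds between measures. Each Malliavin derivative of $\Xi$ therefore replaces one factor $\partial^j\Phi$ by $\partial^{j+1}\Phi$, the new variable being integrated against a translate of $\chi$. The bound follows from (b).

(d) Differentiating \eqref{eq:model} gives $D_sX_t=c_H(t-s)^{H-1/2}I+\int_s^t\nabla V(X_r)D_sX_r\,dr$ for $s<t$. Its solution is \eqref{eq:DX}. \qed

\subsection{Integration by parts (proof of Lemma~\ref{lem:ibp})}\label{app:ibp}

For $\tau\in(0,1]$ let $h^i_t=e_i\mathbf 1_{[t-\tau,t]}$, $1\le i\le d$. The derivatives of $X_t$ in these directions form the matrix $M=\int_{t-\tau}^tD_sX_t\,ds$. By \eqref{eq:DX}, there is $\tau_0\in(0,1]$ such that
\begin{equation}\label{eq:M}
M=\frac{c_H\tau^{H+1/2}}{H+1/2}(I+E),\qquad|E|\le\tfrac12,\qquad\text{for }\tau\le\tau_0 .
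\end{equation}
This holds along every path, and for every drift $V+z$.

(a) Take $\tau=\tau_0$. By \eqref{eq:M}, the Malliavin matrix of $\Phi(Z+z)$ is bounded below by a deterministic constant. For the pair $(X_0,X_t(W^u))$, use the directions $(h_0^i,0)$ and $(uh_t^i,\sqrt{1-u^2}\,h_t^i)$ in $\HH\oplus\HH$. As $t\ge1$, $X_0$ has zero derivative in the latter directions. The matrix of directional derivatives is thus block triangular, with diagonal blocks of the form \eqref{eq:M} and a bounded off-diagonal block. So the Malliavin matrix is again bounded below, uniformly in $t$ and $u$. All $D^j\mathbf X$, $j\ge1$, are uniformly bounded by Lemma~\ref{lem:sol}(b). The integration by parts formula for non-degenerate vectors \cite[Proposition~2.1.4]{Nualart} gives $\E[\partial^\gamma\varphi(\mathbf X)\Xi]=\E[\varphi(\mathbf X)\mathcal H_\gamma]$ with $\|\mathcal H_\gamma\|_{L^2}\le C_\gamma\|\Xi\|_{|\gamma|,4}$, which proves the claim.

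(b) Non-degeneracy implies that the density is smooth. Condition on the part of $W$ independent of the Gaussian vector $\xi=(I_1(h^i_0))_{i\le d}$. By \eqref{eq:M}, the map $\xi\mapsto\Phi(Z+z)$ is, up to a constant factor, the identity plus a $\frac12$-Lipschitz map. It is therefore a diffeomorphism of $\R^d$, and the conditional density is continuous and strictly positive. By Fatou's lemma its expectation is lower semicontinuous and positive, hence locally bounded below.

(c) Take $\tau=t\wedge\tau_0$, and let $U_i$ be the $i$-th row of $M^{-1}J_{0,t}$. Then $\nabla f(X_t)J_{0,t}=\sum_i\langle Df(X_t),h_t^i\rangle U_i$. The $h_t^i$ are supported in $[0,\infty)$, so Gaussian integration by parts gives
\[
\E[\nabla f(X_t)J_{0,t}\mid\FF_0]=\sum_i\E\bigl[f(X_t)\bigl(U_iI_1(h_t^i)-\langle DU_i,h_t^i\rangle\bigr)\bigm|\FF_0\bigr].
\]
We have $DJ_{s,t}=\int_s^tJ_{r,t}\nabla^2V(X_r)[DX_r]J_{s,r}\,dr$, so $\|DJ_{s,t}\|\le Ce^{-\kappa(t-s)/2}$. Then $\|DM\|\le C\tau^{H+1/2}$ by \eqref{eq:DX}, and $|U_i|+\|DU_i\|\le C\tau^{-H-1/2}e^{-\kappa t/2}$. Since $\|h_t^i\|=\tau^{1/2}$, H\"older's inequality completes the proof. \qed

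\subsection{Graph integrals (proof of Lemma~\ref{lem:graph})}\label{app:graph}

We call $|t_i-t_{i'}|$ the length of the edge $\{i,i'\}$. Recall that $w\le1$ and that $w$ decreases on $[0,\infty)$.

(a) Keep only the edges of a spanning tree, and integrate its leaves one after another.

(b) Let $m\ge3$. Fix $t\in[0,T]^m$ and choose a spanning tree of $\mathsf g$ of minimal total length. Each leaf has an additional edge in $\mathsf g$, and by minimality this edge is no shorter than the tree edge at that leaf. If two leaves have distinct additional edges, $w_{\mathsf g}(t)$ is at most the product over the tree with two distinct edges doubled. The integral of such a product is at most $CTQ_1^{m-3}Q_2^2$. Otherwise the tree is a path whose ends are joined in $\mathsf g$, and $w_{\mathsf g}(t)$ is at most the product over a cycle of length $m$. Summing over the finitely many trees and cycles,
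\[
\mathcal I_m\le C\bigl(TQ_1^{m-3}Q_2^2+\operatorname{tr}\mathcal K^m\bigr),
\]
where $\mathcal K$ is the operator on $L^2[0,T]$ with kernel $w(t-s)$. As $w$ is convex on $[0,\infty)$, P\'olya's criterion shows that $\mathcal K\ge0$, and so $\operatorname{tr}\mathcal K^6\le(\operatorname{tr}\mathcal K^3)^2$. If three points have consecutive gaps $u$ and $u'$ with $u\ge u'$, the product over their triangle is at most $w(u)^2w(u')$. Hence
\[
\operatorname{tr}\mathcal K^3\le CT\int_0^Tw(u)^2\jb u^{1-\alpha}du=CT\Lambda_T .
\]
Finally, for $\frac12\le\alpha<1$ we have $Q_2^2\le C\Lambda_T$ and $Q_1^3\le CT^{3-3\alpha}\le CT\Lambda_T$.

(c) Order the four points, and let $u_1,u_2,u_3$ be the consecutive gaps. The graph has at least $2k$ edges.

Suppose that an outer gap, say $u_1$, is the largest. The first point has $k$ edges of length at least $u_1$, so $w_{\mathsf g}\le w(u_1)^kw(u_2\wedge u_3)^k$. As $k\alpha<2$, this region contributes at most $CTQ_k\int_0^Tu\,w(u)^kdu\le CT^{3-k\alpha}Q_k$.

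Suppose that $u_2$ is the largest. Let $n_2\ge1$ edges cross this gap, let $n_1$ edges join the first two points, and let $n_3$ edges join the last two. The degree condition gives $2n_1+n_2\ge2k$ and $2n_3+n_2\ge2k$. Since $w(u_2)\le\sqrt{w(u_1)w(u_3)}$,
\[
w_{\mathsf g}\le w(u_1)^{n_1}w(u_2)^{n_2}w(u_3)^{n_3}\le w(u_2)\bigl(w(u_1)w(u_3)\bigr)^{k-1/2}.
\]
This region contributes at most $CT^{2-\alpha}Q_{k-1/2}^2$. Put $\delta=k\alpha-1\in[0,\alpha]$. Then $Q_{k-1/2}^2$ is of order $T^{\alpha-2\delta}$, $\log^2T$ or $1$ according as $\delta<\alpha/2$, $\delta=\alpha/2$ or $\delta>\alpha/2$. In all three cases it is at most $CT^{\alpha-\delta}$, and the contribution is at most $CT^{3-k\alpha}$. \qed

\end{document}
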